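# A SHORT PROOF OF THE MINIMAX RATE FOR HETEROGENEOUS FEDERATED BANDITS

Claude

*Autonomous unpublished manuscript*

## Abstract

In a heterogeneous federated bandit, $N$ agents on a graph of diameter $D$ play $K$ arms for $T$ rounds. Each agent has its own reward distributions but is judged by the mean rewards of the whole network. Anonymous (2026) recently showed that the minimax regret is $\Theta(D+\sqrt{KT/N})$ on every connected graph whenever $2\le N,K\le T$. Their upper bound combines localization, median elimination, validation, and a stopping rule. We obtain the same rate from a single update rule, in which the agents share one distribution over the arms and take a mirror descent step every $2D$ rounds. The analysis is one potential inequality and a telescoping sum. It holds in the same model, loses no logarithmic factor, and places the minimax regret between $1/32$ and $16$ times $D+\sqrt{KT/N}$.

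## 1 Introduction

In a heterogeneous federated bandit, the same arm may pay differently at different agents. All agents want the arm whose mean reward, averaged over the network, is largest. Local data cannot identify this arm, so the agents must exchange observations along the edges of a graph. A protocol is judged by the expected regret of its worst-off agent.

This regret has two sources. Even the pooled observations are noisy, which creates a statistical cost. They also take up to $D$ rounds to cross the graph, which creates a cost of waiting.

The model was first studied with a server (Shi & Shen, 2021) and with gossip (Zhu et al., 2021). Later protocols use consensus and elimination (Zhang et al., 2025) or follow the regularized leader (Hu et al., 2026; Qiu et al., 2026). Anonymous (2026, Theorem 4.1) proved that the two costs add up to the minimax rate $\Theta(D+\sqrt{KT/N})$. The hard part is an upper bound with no logarithm in either term. Their protocol, Adaptive Federated Elimination (AFE), achieves this with three elimination procedures, and its analysis must follow random candidate sets even after the best arm has been deleted. We give a proof that eliminates no arm.

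**One update rule.** Our protocol, Blocked Mirror Descent (BMD), runs mirror descent with the $1/2$-Tsallis entropy (Audibert & Bubeck, 2009; Zimmert & Seldin, 2021) inside the distributed mini-batch scheme of Dekel et al. (2012). As in stochastic optimization (Lan, 2012; Dekel et al., 2012), we use each step to bound the regret of the *next* distribution. The bound then involves only the variance of the estimates. The first block is left over, and it costs at most $2D$.

**Large steps.** The usual analysis of the Tsallis step needs a deterministic limit on how far an estimate can fall below its baseline. Our step size can be far above one, so this limit can fail. The observation behind our proof is that, for an arm played with probability $x_i$, the tolerated error and the noise both scale as $x_i^{-1/2}$. The failure probability therefore has a bound that does not depend on $x_i$, and no forced exploration is needed.

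**Scope.** Sections 3 and 4 prove both sides of the minimax rate from first principles. The lower bound was already short, and we only streamline it. The original theorem also says that AFE itself attains the rate. Appendix A proves this clause separately, and the main text does not use it. Appendix B covers further related work.

## 2 Problem Setup

We use the model of Anonymous (2026), with $2\le N,K\le T$. In round $t\in[T]$, agent $v\in[N]$ chooses an arm $A_v(t)\in[K]$ and receives a reward $Y_v(t)\in[0,1]$. Arm $i$ at agent $v$ has an unknown reward distribution $\nu_{iv}$ with mean $\mu_{iv}$, and all reward draws are independent. The global means, the best arm (assumed unique), and the gaps are

$$\mu_i=\frac1N\sum_{v=1}^N\mu_{iv},\qquad b=\arg\max_i\mu_i,\qquad \Delta_i=\mu_b-\mu_i .$$

The agents are the vertices of a connected undirected graph $G$ of diameter $D$, so $1\le D<N$. An agent has an identifier and a common clock, and it knows $N,K,T,D$ and its neighbors. In every round it may send arbitrary messages to its neighbors, who can use or forward them from the next round on. A protocol $\pi$ determines each agent's actions and messages from its own history and from shared or private random seeds.

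With $\mathcal V(G,K)$ denoting the set of all instances, the regret of agent $v$ and the minimax regret are

$$R_v(T)=\sum_{t=1}^T\Delta_{A_v(t)},\qquad \mathfrak R(G,K,T)=\inf_\pi\ \sup_{\nu\in\mathcal V(G,K)}\ \max_{v}\ \mathbb E^\pi_\nu R_v(T).$$

We abbreviate $S=\sqrt{KT/N}$. We also use the global losses $\ell_i=1-\mu_i\in[0,1]$, for which $\Delta_i=\ell_i-\ell_b$.

## 3 Blocked Mirror Descent

BMD cuts time into blocks of $2D$ rounds. Within a block, all agents draw their arms independently from one distribution $x$ with positive entries. The first half of the block collects $n$ observations, and the second half spreads them. The parameters are

$$n=ND,\qquad \eta=D\sqrt{\frac{N}{T+8D\log K}}. \tag{1}$$

### 3.1 Estimating global losses

During the first half of a block, each agent adds up its losses $1-Y_v(t)$ for each arm. During the second half, each agent sends its neighbors all the sums of this block that it knows, tagged by their origin. After these $D$ rounds, everyone can compute

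$$\widehat\ell_i=\frac1{nx_i}\sum_{v=1}^N\ \sum_{t\text{ in the first half}}\mathbf 1\{A_v(t)=i\}\,\bigl(1-Y_v(t)\bigr). \tag{2}$$

### 3.2 Updating the distribution

The distribution $y$ for the next block is given by

$$\frac1{\sqrt{y_i}}=\frac1{\sqrt{x_i}}+\eta\,(\widehat\ell_i-\lambda),\qquad i\in[K], \tag{3}$$

where $\lambda$ makes all right sides positive and $\sum_iy_i=1$. Exactly one such $\lambda$ exists, because $\sum_i y_i$ increases continuously from $0$ to $\infty$ as $\lambda$ rises from $-\infty$ to the first value at which a right side vanishes. All agents compute the same $y$. Rule (3) is the mirror descent step for the regularizer $-2\sum_i\sqrt{x_i}$, but we use only the formula.

> **Algorithm 1** Blocked Mirror Descent (BMD), at each agent
>
> **Require:** $N,K,T,D$.
>
> 1. Set $x^{(0)}=(1/K,\dots,1/K)$.
> 2. For $m=0,1,2,\dots$, stopping after round $T$:
>    - Draw arms from $x^{(m)}$ for $D$ rounds and record the loss sums.
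>    - Draw arms from $x^{(m)}$ for $D$ more rounds while forwarding the sums.
>    - Apply (2) and (3) with $x=x^{(m)}$, and set $x^{(m+1)}=y$.

## 4 Minimax Optimality

### 4.1 Main theorem

**Theorem 4.1 (Minimax rate).** *Let $G$ be any connected graph, and let $2\le N,K\le T$. Then*

$$\frac1{32}\Bigl(D+\sqrt{KT/N}\Bigr)\ \le\ \mathfrak R(G,K,T)\ \le\ 16\Bigl(D+\sqrt{KT/N}\Bigr),$$

*and BMD satisfies the upper bound.*

### 4.2 Upper bound

The two lemmas below concern one complete block played with distribution $x$. Probabilities and expectations are conditional on the history before that block. Let $\xi=\ell-\widehat\ell$ be the estimation error. Since $\widehat\ell_i\ge0$, we always have $\xi_i\le1$.

**Lemma 4.2 (Estimation error).** *For every arm $i$ and every $s>0$,*

$$\mathbb E\xi_i=0,\qquad \mathbb E\xi_i^2\le\frac1{nx_i},\qquad \mathbb P(\xi_i>s)\le e^{-nx_is^2/2}.$$

*Proof.* The $n$ summands in (2) are independent. A summand $Z$ of agent $v$ satisfies $Z\ge0$, $\mathbb EZ=x_i(1-\mu_{iv})$, and $\mathbb EZ^2\le x_i$. Their sum thus has mean $nx_i\ell_i$ and variance at most $nx_i$, which gives the first two claims.

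The third is the lower-tail bound for nonnegative variables (Maurer, 2003). From $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we get $\mathbb Ee^{-sZ}\le\exp(-s\,\mathbb EZ+s^2x_i/2)$. Multiplying over the summands gives $\mathbb Ee^{snx_i\xi_i}\le e^{nx_is^2/2}$, and Markov's inequality finishes the proof. □

We measure progress by the potential

$$\Phi(x)=\frac1{\sqrt{x_b}}+\sum_{i=1}^K\sqrt{x_i}.$$

**Lemma 4.3 (One block).** *The next distribution $y$ satisfies*

$$\mathbb E\Bigl[\langle y,\Delta\rangle+\frac{\Phi(y)}\eta\Bigr]\le\frac{\Phi(x)}\eta+\frac{2\eta\sqrt K}{n}+Ke^{-n/(8\eta^2)}. \tag{4}$$

*Proof.* Put $u_i=\sqrt{y_i}-\sqrt{x_i}$ and $\tau_i=1/(2\eta\sqrt{x_i})$, and let $\mathbf e_b$ be the point mass on $b$. Take the inner product of (3) with $y-\mathbf e_b$. The entries of this vector sum to zero, so $\lambda$ drops out. Since $\sqrt{y_i}-y_i/\sqrt{x_i}=-u_i-u_i^2/\sqrt{x_i}$, we obtain

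$$\eta\langle y-\mathbf e_b,\widehat\ell\rangle=\frac1{\sqrt{x_b}}-\frac1{\sqrt{y_b}}+\sum_i\Bigl(\sqrt{y_i}-\frac{y_i}{\sqrt{x_i}}\Bigr)=\Phi(x)-\Phi(y)-\sum_i\frac{u_i^2}{\sqrt{x_i}}.$$

Because $\langle y,\Delta\rangle=\langle y-\mathbf e_b,\widehat\ell+\xi\rangle$, this is the identity

$$\langle y,\Delta\rangle+\frac{\Phi(y)}\eta=\frac{\Phi(x)}\eta+\langle x-\mathbf e_b,\xi\rangle+\sum_i\bigl[(y_i-x_i)\xi_i-2\tau_iu_i^2\bigr]. \tag{5}$$

The term $\langle x-\mathbf e_b,\xi\rangle$ has mean zero. Substituting $y_i-x_i=2\sqrt{x_i}\,u_i+u_i^2$, we write and bound the $i$th bracket as

$$\bigl(2\sqrt{x_i}\,\xi_iu_i-\tau_iu_i^2\bigr)+u_i^2(\xi_i-\tau_i)\ \le\ \frac{x_i\xi_i^2}{\tau_i}+\mathbf 1\{\xi_i>\tau_i\}.$$

Here we maximized the first part over $u_i$, and used $u_i^2\le1$ and $\xi_i\le1$ in the second. By Lemma 4.2, the right side has expectation at most

$$\frac1{n\tau_i}+e^{-nx_i\tau_i^2/2}=\frac{2\eta\sqrt{x_i}}n+e^{-n/(8\eta^2)}.$$

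Taking expectations in (5) and using $\sum_i\sqrt{x_i}\le\sqrt K$ proves (4). □

*Proof of the upper bound in Theorem 4.1.* Let round $T$ lie in block $M$. Then blocks $0,\dots,M-1$ are complete, and $2DM\le T$. Block $m$ costs each agent at most $2D\,\mathbb E\langle x^{(m)},\Delta\rangle$ in expectation. We bound this by $2D$ for $m=0$, and we sum (4) for the other blocks. The potential is nonnegative and starts at $2\sqrt K$. By (4) its expectations are finite, so they telescope and give

$$\mathbb ER_v(T)\le2D+\frac{4D\sqrt K}\eta+\frac{2T\eta\sqrt K}n+TKe^{-n/(8\eta^2)}.$$

Now insert (1). The second term equals $4\sqrt{K(T+8D\log K)/N}$, and the third is at most $2S$. The fourth equals $Te^{-T/(8D)}$, which is at most $8D/e<3D$. Hence

$$\mathbb ER_v(T)\le5D+6S+12\sqrt{\frac{KD\log K}N}. \tag{6}$$

As Anonymous (2026) observed, a term of order $\sqrt{KD/N}$ has room to absorb logarithms. Indeed,

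$$T^{1/6}\sqrt{KD/N}\ \le\ D^{1/3}S^{2/3}\ \le\ \frac{D+2S}3. \tag{7}$$

After taking sixth powers, the first inequality reads $KD\le NT$. The second is the AM–GM inequality. Since $\log K\le\log T\le(3/e)T^{1/3}$ and $12\sqrt{3/e}<15$, the last term of (6) is at most $5D+10S$. Therefore $\mathbb ER_v(T)\le10D+16S$. □

### 4.3 Lower bound

Like Anonymous (2026), we treat the two terms separately. The first argument is the classical one of Auer et al. (2002). The second is the distant-agents construction of Anonymous (2026), with deterministic rewards in place of Bernoulli rewards.

*Proof of the lower bound in Theorem 4.1.* Fix a protocol, and let $R$ be the supremum of $\mathbb ER_v(T)$ over instances and agents.

*Statistical term.* Let $P_0$ be the law of all seeds, actions, rewards, and messages when every reward is Bernoulli$(1/2)$. Let $n_i\in[0,NT]$ be the total number of pulls of arm $i$, and choose $i$ with $\mathbb E_0n_i\le NT/K$. Let $P_1$ be the law when arm $i$ instead has mean $1/2+\alpha$ at all agents, where $\alpha=\frac16\sqrt{K/(NT)}$. This second instance belongs to $\mathcal V(G,K)$.

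Given the past, only the rewards of arm $i$ have different laws under $P_0$ and $P_1$. The chain rule for relative entropy gives

$$\mathrm{KL}(P_0,P_1)=-\tfrac12\log(1-4\alpha^2)\,\mathbb E_0n_i\le4\alpha^2NT/K=\tfrac19 .$$

By Pinsker's inequality, the total variation distance is at most $\sqrt{1/18}<1/4$. Thus $\mathbb E_1n_i\le NT/K+NT/4\le3NT/4$. Under $P_1$, the expected regrets of the $N$ agents sum to at least $\alpha NT/4$, so $R\ge\alpha T/4=S/24$.

*Diameter term.* Let $r=\lceil D/2\rceil\le T$, and fix two vertices at distance $D$. Every vertex is at distance at least $r$ from one of them. So for one of the two, say $v$, the set $F=\{w:\operatorname{dist}(v,w)\ge r\}$ has at least $N/2$ elements. For $j\in\{1,2\}$, define instance $j$ by letting arm $j$ pay $1$ at the agents in $F$ and setting all other rewards to $0$. Arm $j$ is then best, and every other arm has gap $|F|/N\ge1/2$.

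Run both instances with the same seeds. We claim that an agent at distance at least $t$ from $F$ starts round $t$ with the same history in both. This is clear for $t=1$. If an agent is at distance at least $t+1$, the claim for $t$ applies to it and to its neighbors. In round $t$, each of them therefore pulls the same arm in both runs, receives $0$, and sends the same messages. This proves the claim for $t+1$.

In particular, the first $r$ actions of $v$ agree in the two instances. For some $j\in\{1,2\}$, at most $r/2$ of them equal $j$ in expectation. Instance $j$ then gives $R\ge r/4\ge D/8$.

Together, the two bounds give $D+S\le8R+24R=32R$. □

## 5 Comparison with the Existing Proof

Table 1 compares the two proofs of the upper bound. Both protocols receive the same inputs and forward the same kind of per-arm sums.

*Table 1: How each proof handles each task. Lemma numbers in the middle column refer to Anonymous (2026).*

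| Task | AFE | BMD |
|---|---|---|
| Estimation error | Bernstein's inequality (C.1) | Lemma 4.2 |
| No logarithm on $\sqrt{KT/N}$ | Median selection, validation, random candidate counts (C.2, C.7, C.8) | Lemma 4.3 |
| No logarithm on $D$ | Localization at several precisions (C.5) | Also Lemma 4.3 |
| Deletion of the best arm | Pathwise decomposition, continuation bound (C.6, C.9) | Cannot occur |
| Remainder term | C.10 | Inequality (7) |
| Final constant | Unspecified | $16$ |

The machinery of AFE has a second purpose, since it also yields gap-dependent bounds. Those are separate theorems of Anonymous (2026), and we make no gap-dependent claim for BMD.

## 6 Conclusion

One mirror descent step every $2D$ rounds is enough to attain the minimax rate $\Theta(D+\sqrt{KT/N})$ on every connected graph. A single potential inequality controls both the statistical cost and the cost of waiting. It would be interesting to know whether a decreasing step size gives an equally short route to gap-dependent bounds or to an unknown horizon.

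## AI use statement

This paper, including its proofs, was produced by an AI system.

## Reproducibility statement

Algorithm 1 and equations (1)–(3) define BMD, and Section 4 contains the whole proof of Theorem 4.1. Beyond elementary inequalities, it uses only Pinsker's inequality and the chain rule for relative entropy. Appendix A also uses Bernstein's inequality.

## A AFE also attains the rate

This appendix is not needed for the minimax rate. It proves the remaining clause of the original theorem, which concerns AFE itself. The outline is that of Anonymous (2026), with three shortcuts:

- Inequality (7) pays for all waiting rounds at once.
- One second-moment bound replaces the survival probabilities.
- The bound $\log(128/\rho)\le C\rho^{-1/4}$ for $\rho\le1$ handles the random candidate counts.

Below, $C$ is an absolute constant that may change from line to line.

### A.1 Specification

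Put $H=NT$, $d=D+1$, and $\beta=\min\{1,\sqrt{K/(Nd\log(eK))}\}$. The agents keep a common candidate set, initially $[K]$, and break ties by label.

In a *$(\theta,L)$-test* of a set $B$ of candidates, all agents draw uniformly from $B$ for $\lceil w\rceil$ rounds, where $w=3|B|L/(N\theta^2)$. They then forward their reward sums for $D$ rounds while pulling the first candidate. The estimate $\widehat\mu_i$ is $|B|/(N\lceil w\rceil)$ times the total reward of arm $i$ in the sampling rounds. We call the first $\lfloor w\rfloor$ rounds *main rounds*. The other rounds, at most $d$ of them, are *overhead*.

AFE performs the following steps until round $T$.

1. *Localization, if $\beta<1$.* Let $Q=\lceil\log_2(1/\beta)\rceil$. For $j=0,\dots,Q$, while at least two candidates remain, run a $(2^{-j}/4,\ \log(4K(Q+1)T))$-test of all candidates. Remove those whose estimate is more than $2^{-j}/2$ below the largest.
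2. *Stages $r=0,1,\dots$* Let $\mathcal A_r$ be the candidate set, $\varepsilon_r=\beta2^{-r}$, and $\rho_r=|\mathcal A_r|/(H\varepsilon_r^2)$. If $|\mathcal A_r|=1$ or $\rho_r\ge1$, commit to the arm $J_{r-1}$, or to the first candidate if $r=0$. Otherwise the stage *runs*, with $L_r=\log(128/\rho_r)$:
   - *Halving.* Start from $B_0=\mathcal A_r$. While $|B_q|>1$, run a $(\theta_q,\ L_r+\log(12\cdot2^q))$-test of $B_q$ with $\theta_q=(\varepsilon_r/8)(3/4)^q$. Let $B_{q+1}$ be the $\lceil|B_q|/2\rceil$ arms with the largest estimates. The last arm left is $J_r$.
   - *Validation.* Run an $(\varepsilon_r/4,L_r)$-test of $\mathcal A_r$, and set $\mathcal A_{r+1}=\{i\in\mathcal A_r:\widehat\mu_{J_r}-\widehat\mu_i\le\varepsilon_r\}$.

### A.2 Regret bound

**Proposition A.1.** *Under the assumptions of Theorem 4.1, AFE satisfies $\mathbb ER_v(T)\le C(D+S)$ for every instance and agent.*

*Proof.* We let all tests finish, using fresh rewards after round $T$. This only adds nonnegative costs.

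In a test, the total reward of arm $i$ is a sum of $N\lceil w\rceil$ independent variables in $[0,1]$, each with variance at most $1/|B|$. The estimate is unbiased, and $L\ge1$. By the variance bound and Bernstein's inequality, the error $\zeta_i=\widehat\mu_i-\mu_i$ satisfies, given the past,

$$\mathbb E\zeta_i^2\le\theta^2,\qquad\mathbb P(|\zeta_i|>z)\le2e^{-Lz^2/\theta^2}\quad(0<z\le1). \tag{8}$$

*Localization and overhead.* Put $\Lambda=\log(eT)$. We have $\beta\ge1/N$, so $Q\le C\Lambda$. By (8), with probability at least $1-1/(2T)$, every error in every localization step $j$ is at most $2^{-j}/4$ in absolute value. The complementary event adds at most $1/2$ to the expected regret, so we condition on a localization with such errors.

Then $b$ survives, and the survivors of step $j$ have gaps at most $2^{-j}$. Step $j$ costs at most $2^{1-j}(CK\Lambda4^j/N+d)$. So localization, if it runs, costs at most $CK\Lambda/(N\beta)+4d$.

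All gaps in $\mathcal A_0$ are at most $\beta$. A running stage has $\varepsilon_r^2>2/H$, so at most $C\Lambda$ stages run, each with at most $C\Lambda$ tests. Their overhead costs at most $C\Lambda^2\beta d$. The costs so far total at most $C(D+\Lambda^2\sqrt{KD/N})$, which is at most $C(D+S)$ by (7).

*One stage.* Let $M_r$ be the largest mean in $\mathcal A_r$, and let $V_r=\sum_{i\in\mathcal A_r}(M_r-\mu_i)^2$. Condition on the start of a running stage $r$. Write $a=|\mathcal A_r|$, call $g_i=M_r-\mu_i$ the deficit of arm $i$, and drop the index from $\varepsilon_r,\rho_r,L_r,J_r$. We need four estimates.

(i) *The main rounds have expected total deficit at most $CT\rho L(\sqrt{V_r/a}+\varepsilon)$ per agent.* The average estimate over $B_{q+1}$ is at least that over $B_q$. So halving raises the average deficit by at most three times the average of $|\zeta_i|$ over $B_q$. Since $\sum_q\theta_q\le\varepsilon/2$, every $B_q$ has expected average deficit at most $\sqrt{V_r/a}+3\varepsilon/2$. The sizes of the tested sets are deterministic and satisfy $|B_q|\le2a2^{-q}$. The number of main rounds, including validation, is thus deterministic and at most

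$$\frac{Ca}{N\varepsilon^2}\sum_{q\ge0}(8/9)^q(L+q)\le CT\rho L.$$

(ii) *$\mathbb Eg_J^2\le6\varepsilon^2$.* Let $Z_q$ be the drop in the largest mean from $B_q$ to $B_{q+1}$, and fix a best arm $c$ of $B_q$. If $Z_q>z$, then either $\zeta_c<-z/2$ or at least half of the arms in $B_q$ have $\zeta_i>z/2$. By (8) and Markov's inequality, $\mathbb P(Z_q>z)\le6e^{-z^2/(4\theta_q^2)}$, so $\mathbb EZ_q^2\le24\theta_q^2$. Now apply Minkowski's inequality to $g_J=\sum_qZ_q$.

(iii) *$\mathbb EV_{r+1}\le Ca\varepsilon^2$.* An arm that passes validation satisfies $0\le M_{r+1}-\mu_i\le g_i\le g_J+\varepsilon+|\zeta_J|+|\zeta_i|$. Square the right side and sum over $\mathcal A_r$. Then use (ii) and (8), which applies to $\zeta_J$ because $J$ is chosen before validation.

(iv) *$\mathbb E(M_r-M_{r+1})\le\varepsilon\rho$.* The drop is at most $g_J$, because $J$ survives. It is positive only if a fixed best arm $c$ of $\mathcal A_r$ is removed, which requires $\zeta_J-\zeta_c>\varepsilon+g_J$. Given $J$, this has probability at most $4e^{-4L(1+s)^2}$, where $s=g_J/\varepsilon$. Finally, $4se^{-4L(1+s)^2}\le4se^{-4s}e^{-L}\le\rho$.

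*Summing the stages.* Let $\delta=\sqrt{K/H}$, so that $T\delta=S$. If AFE commits at $r=0$, then either $\mathcal A_0=\{b\}$ or $\beta\le\delta$, and the commitment costs at most $S$.

Otherwise, recall that $M_0=\mu_b$. The gap of an arm is its deficit in stage $r$ plus the earlier drops of the largest mean. The remaining regret is therefore covered by three charges to each running stage $r$:

- the deficits of its main rounds;
- $T(M_r-M_{r+1})$;
- $T(M_r-\mu_{J_r})$, if AFE then commits to $J_r$.

Put $\kappa_r=\min\{1,\delta^2/\varepsilon_r^2\}$. This sequence is deterministic and nondecreasing, and $\rho_r\le\kappa_r$ whenever stage $r$ runs. Moreover,

$$\mathbb E\bigl[V_r\mathbf 1\{\text{stage }r\text{ runs}\}\bigr]\le CH\kappa_r\varepsilon_r^4. \tag{9}$$

For $r=0$ this follows from $V_0\le|\mathcal A_0|\beta^2$, and for $r\ge1$ it follows from (iii).

Each charge has expectation at most $CT\varepsilon_r\kappa_r^{3/4}$. For the first, $L_r\le C\rho_r^{-1/4}$ bounds the quantity in (i) by

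$$CT\Bigl(\kappa_r^{1/4}\sqrt{V_r/(H\varepsilon_r^2)}+\kappa_r^{3/4}\varepsilon_r\Bigr),$$

and we apply (9) and Jensen's inequality. For the second, we use (iv). The third equals the second when $|\mathcal A_{r+1}|=1$. Otherwise it is paid only when $\rho_{r+1}\ge1$, which forces $\kappa_r\ge1/4$, and then (ii) suffices.

Summing over $r$ gives two geometric series:

$$CT\sum_{r\ge0}\varepsilon_r\kappa_r^{3/4}=CS\sum_{r\ge0}\min\Bigl\{\frac{\varepsilon_r}\delta,\sqrt{\frac\delta{\varepsilon_r}}\Bigr\}\le CS.\qquad\square$$

## B Further related work

The Tsallis update goes back to the INF policy of Audibert & Bubeck (2009). Audibert et al. (2014) analyze it as mirror descent, and Abernethy et al. (2015) connect it to the Tsallis entropy. Zimmert & Lattimore (2019) and Zimmert & Seldin (2021) sharpen the analysis by shifting the loss estimates. Our potential is the Bregman divergence from the best arm used in this literature, plus a constant. The first display in the proof of Lemma 4.3 is the standard three-point identity.

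Dekel et al. (2012) alternate between collecting a mini-batch and aggregating it, and they keep the predictor fixed while messages travel. BMD has the same schedule. Their guarantee assumes a uniform bound on the variance of the gradients. The estimate (2) has no such bound, since its variance can grow like $1/x_i$.

Among federated bandit protocols, BMD is closest to that of Qiu et al. (2026), which also freezes the distribution within blocks and pools importance-weighted estimates. They handle adversarial losses using only gossip, and they obtain regret $O(\sqrt{(B+K/N)T\log K})$ for their block length $B$. Against an adversary, even a single learner with delay $D$ has minimax regret of order $\sqrt{KT}+\sqrt{DT\log K}$ (Zimmert & Seldin, 2020). Lemma 4.3 avoids a product of $D$ and $T$ because consecutive blocks have the same mean losses.

AFE builds on median elimination and validation with fresh samples (Even-Dar et al., 2006; Karnin et al., 2013). The counting argument in estimate (ii) of Appendix A is due to Even-Dar et al. (2006).
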